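\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate}
\newcommand{\R}{\mathbf R}
\newcommand{\Q}{\mathbf Q}
\newcommand{\Z}{\mathbf Z}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\T}{\mathcal T}
\newcommand{\HH}{\mathcal H}
\newcommand{\SC}{\mathcal S}
\newcommand{\K}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\grad}{\nabla^\Gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}
\newtheorem{hyp}{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Optimal maps on configuration space]{A necessary and sufficient
condition for optimal maps on configuration space}
\author{Claude}
\date{Autonomous unpublished manuscript}

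\begin{abstract}
We characterize the laws of point processes on $\R^k$ which admit an optimal
map, for the quadratic cost, to every law at finite Wasserstein distance. They
are the laws which charge no d.c.\ hypersurface of the configuration space. The
optimal measure is then unique, also for smooth strictly convex costs. The
condition holds for rigid processes such as the zeros of the Gaussian entire
function. The optimal displacements are exactly the $L^2$ limits of negative
gradients of bounded $c$-concave functions. The limit is needed: a measurable
potential may fail to exist even between two Poisson processes.
\end{abstract}
\maketitle

\section{Introduction}
Monge asked for the cheapest map carrying a distribution of mass $\mu$ onto
another one $\nu$. Kantorovitch replaced maps by couplings, for which a
minimizer exists in great generality, so that Monge's question became that of
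deciding when the minimizer lives on a graph. On $\R^n$, this is the case if
$\mu$ has a density, by Brenier's theorem \cite{Bre91} for the quadratic cost
and by \cite{GM96} for strictly convex costs. Gigli \cite{Gig11} found the exact
condition for the quadratic cost: $\mu$ must not charge the d.c.\
hypersurfaces, that is, the graphs of differences of convex functions.

For point processes, the cost between two configurations is half the least sum
of squared displacements which turns one into the other. Decreusefond
\cite{Dec08} proved that the optimal measure is unique and given by a map when
the total cost is finite and $\mu$ is simple, quasi-invariant under compactly
supported flows and regular, the last word meaning absolute continuity of the
positions of the atoms. For finite processes, he also expressed the map through
the gradient of a $c$-concave potential. For infinite processes, his proof
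follows that of Feyel and \"Ust\"unel \cite{FU04}: one freezes the
configuration outside a compact set and solves a finite-dimensional problem
inside. This requires the inner atoms to move freely once the outer ones are
known, which fails for strongly rigid processes \cite{GP17}.

As far as we know, this is still the most general result on optimal maps for
this cost between infinite processes. The curvature of the space is studied in
\cite{EH15}, and a different cost, taken per unit volume, in \cite{EHJM23}.
Brenier theorems for random probability measures are proved in
\cite{EP25,PS25,BPS25}. Like the last two papers, we lift functions of measures
to a Hilbert space. Their cost is finite, however, and their arguments start
from an optimal potential.

Our purpose is to find the exact condition on $\mu$ and the exact form of the
map. Call d.c.\ hypersurface a set of configurations in which one coordinate of
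one atom is a difference of two semi-concave functions of all the remaining
coordinates. Theorem~\ref{thm:main} says that optimal maps exist for all targets
at finite distance if and only if $\mu$ charges no such set. The optimal measure
is then unique, and the square of the displacement may be replaced by any power
$r\ge2$. The condition follows from quasi-invariance and simplicity alone, and
from conditional absolute continuity alone. It also holds for the zeros of the
Gaussian entire function, and even for a process whose outer atoms determine all
the inner ones.

Theorem~\ref{thm:brenier} identifies the optimal maps: they are the maps which
subtract from the atoms a vector field lying in the $L^2(\mu)$-closure of the
gradients of bounded $c$-concave functions. The closure cannot be dispensed
with. Theorem~\ref{thm:nopot} exhibits two Poisson processes whose optimal map
has no measurable potential, so that the gradient representation stated in the
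abstract of \cite{Dec08} does not extend to infinite processes. Such a failure
was known for some abstract costs with infinite values \cite{BS11}.

The lack of a potential is the main difficulty. As in \cite{BLS12}, we work with
a maximizing sequence of the dual problem, which need not converge. The new step
is Lemma~\ref{lem:key}. It reduces the values of this sequence modulo $1/2$ and
builds from the remainders a single bounded semi-concave function, which has a
corner on a set of positive measure if mass is split.

Section~\ref{sec:prel} fixes the notation and recalls the duality theorem.
Section~\ref{sec:sc} relates semi-concave functions to hypersurfaces and to
optimal measures. Section~\ref{sec:approx} deals with approximate potentials.
The main theorems are proved in Section~\ref{sec:main}, which ends with the
examples.

\section{Preliminaries}\label{sec:prel}
Let $Y$ be a Polish space and $c:Y\times Y\to[0,+\infty]$ be lower
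semi-continuous. For probability measures $\mu,\nu$ on $Y$, we write
$\Sigma(\mu,\nu)$ for the set of their couplings and MKP$(\mu,\nu,c)$ for the
problem
\[
\T_c(\mu,\nu)=\inf_{\gamma\in\Sigma(\mu,\nu)}\int c\dd\gamma .
\]
The image of $\mu$ by a map $T$ is denoted by $T^*\mu$.

\begin{theorem}[{See \cite[Theorem 1.3]{Vil03}}]\label{thm:dual}
The infimum is attained. It equals the supremum of
$\int F\dd\mu+\int G\dd\nu$ over the bounded continuous $F,G$ such that
$F(x)+G(y)\le c(x,y)$ for all $x,y$.
\end{theorem}

Throughout, \emph{measurable} means universally measurable. We use the following
facts (see \cite{Kec95}). Measurable maps are stable under composition, and each
of them is Borel outside a null set for any given probability measure.
Projections of Borel sets are measurable; hence so is the infimum of a Borel
function over the sections of a Borel set. A Borel set has a measurable
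selection over its projection (the Jankov--von Neumann theorem).

Let $X=\R^k$, $k\ge1$, and let $\Gamma_X$ be the Polish space of integer-valued
Radon measures on $X$ with the vague topology. Configurations may be finite or
infinite, and multiple points are allowed (see Remark~\ref{rem:simple}).
Ordering the atoms by their norm and then lexicographically gives a Borel
enumeration
\[
\eta=\sum_{i\in I(\eta)}\varepsilon_{x_i(\eta)},\qquad
I(\eta)=\{i\ge1:\ i\le\eta(X)\}.
\]
Let $\HH_\eta=\ell^2(I(\eta);X)$, with norm $|\cdot|$. Families indexed by
$I(\eta)$ are extended by zero, so that all these spaces lie in one separable
Hilbert space. For a bounded family $h=(h_i)_{i\in I(\eta)}$, set
\[
\eta\oplus h=\sum_{i\in I(\eta)}\varepsilon_{x_i(\eta)+h_i}.
\]
This is a configuration, and it is a Borel function of $(\eta,h)$.

We have $\eta\oplus h=\zeta\oplus g$ if and only if there is a bijection
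$\sigma:I(\eta)\to I(\zeta)$ such that
$h_i=x_{\sigma(i)}(\zeta)-x_i(\eta)+g_{\sigma(i)}$ for all $i$. Since
$g\mapsto(g_{\sigma(i)})_i$ is a linear isometry, we get two rules.
\begin{enumerate}
\item[(R1)] If $\zeta=\eta\oplus h$ with $h\in\HH_\eta$, there is a linear
isometry $U$ of $\HH_\zeta$ onto $\HH_\eta$ such that
$\zeta\oplus g=\eta\oplus(h+Ug)$ for all $g\in\HH_\zeta$.
\item[(R2)] Let $p\in\HH_\eta$, $M>0$ and
$Q(\zeta)=\inf\{\ip ph+M|h|^2:\ h\in\HH_\eta,\ \eta\oplus h=\zeta\}$. For every
$\zeta$, the function $g\mapsto Q(\zeta\oplus g)-M|g|^2$ is the infimum of a
possibly empty family of affine functions on $\HH_\zeta$.
\end{enumerate}

\begin{hyp}\label{hyp}
The function $\kappa:X\to\R^+$ is of class $\mathcal C^2$, strictly convex, and
$\kappa(0)=0$.
\end{hyp}
Such a function tends to infinity at infinity, so a family $v$ with
$\sum_i\kappa(v_i)<\infty$ is bounded. We set
\[
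c_\kappa(\eta,\omega)=\inf\Bigl\{\sum_i\kappa(v_i):\
\eta\oplus v=\omega\Bigr\},\qquad\inf\emptyset=+\infty .
\]
From now on, $c$ is the cost associated with $\kappa(x)=|x|^2/2$, which is the
cost of \cite{Dec08}. By (R1), $\sqrt c$ is symmetric and satisfies the triangle
inequality. By the usual gluing of couplings, so does the Wasserstein distance
$\sqrt{\T_c}$. For the quadratic cost, the next lemma is in \cite{RS99}.

\begin{lemma}\label{lem:lsc}
The cost $c_\kappa$ is lower semi-continuous, and the infimum which defines it
is attained when it is finite.
\end{lemma}
\begin{proof}
Suppose that $\eta_n\to\eta$, $\eta_n\oplus v^n\to\omega$ and
$\sum_i\kappa(v^n_i)\to a<\infty$. Let $\beta_n$ be the configuration on
$X\times X$ with atoms $(x_i(\eta_n),x_i(\eta_n)+v^n_i)$. For large $n$, these
measures are carried by a fixed strip $\{|x-y|\le R\}$, and their masses on any
compact set are bounded. A subsequence thus converges vaguely to a configuration
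$\beta$, and $\int\kappa(y-x)\dd\beta\le a$. Both projections are proper on the
strip, so the marginals of $\beta$ are $\eta$ and $\omega$. Hence
$\omega=\eta\oplus v$ with $\sum_i\kappa(v_i)\le a$. Both assertions follow.
\end{proof}

\section{Semi-concave functions}\label{sec:sc}
\begin{defn}
For $L>0$, $\SC_L$ is the set of bounded measurable $F:\Gamma_X\to\R$ such that,
for every $\eta$, the function $h\mapsto F(\eta\oplus h)-\frac L2|h|^2$ is
concave on $\HH_\eta$. We put $\SC=\bigcup_L\SC_L$. For $F\in\SC_L$,
$\partial F(\eta)$ is the set of $p\in\HH_\eta$ such that
\begin{equation}\label{eq:super}
F(\eta\oplus h)\le F(\eta)+\ip ph+\tfrac L2|h|^2\quad\text{for all }h\in\HH_\eta.
\end{equation}
We say that $F$ is differentiable at $\eta$ if this set has a single element,
denoted by $\grad F(\eta)$.
\end{defn}

A locally bounded concave function on a Hilbert space is continuous and has a
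super-gradient at each point, which is unique exactly when the function is
G\^ateaux differentiable there (see \cite{Phe93}). Thus $\partial F(\eta)$ is a
nonempty convex set. It is determined by the one-sided directional derivatives,
so it does not depend on $L$. Taking $h=-p/L$ in \eqref{eq:super} gives
\begin{equation}\label{eq:bound}
|p|^2\le2L(\sup F-\inf F).
\end{equation}
By (R1), it follows that $h\mapsto F(\eta\oplus h)$ is Lipschitz.

If $t\mapsto F(\eta\oplus th)$ has a derivative at $0$, this derivative equals
$\ip ph$ for every $p\in\partial F(\eta)$. Therefore $F$ is differentiable at
$\eta$ as soon as it has derivatives along a total family of directions, for
instance the coordinate directions. In particular, the set of differentiability
and $\grad F$ are measurable. At simple configurations, $\grad F$ is the
gradient used in \cite{Dec08}.

The set $\SC_L$ is convex and contains the lower limit of each of its uniformly
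bounded sequences. Recall that a function is $c$-concave if it is an infimum of
functions $c(\cdot,\omega)+a$. By (R2), a bounded measurable $c$-concave
function belongs to $\SC_1$. The converse follows from \eqref{eq:touch} below.

\begin{lemma}\label{lem:opt}
Let $F\in\SC_L$ with $L\le1$, and let $(\eta,p)$ be a random pair such that
$p\in\partial F(\eta)$ a.s. Put $\omega=\eta\oplus(-p)$. Then
$c(\eta,\omega)=|p|^2/2$ a.s., and the law of $(\eta,\omega)$ has finite cost
and is optimal between its marginals. If $L<1$, it is the only optimal measure.
\end{lemma}
\begin{proof}
For $\xi\in\Gamma_X$, let
$G(\xi)=\inf\{\frac12|g|^2-F(\xi\oplus g):\ g\in\HH_\xi\}$. This function is
bounded. It is measurable, because finitely supported rational $g$ suffice.
Clearly $F(\zeta)+G(\xi)\le c(\zeta,\xi)$ for all $\zeta,\xi$. By (R1) and
\eqref{eq:super}, for $g\in\HH_\omega$,
\[
F(\omega\oplus g)\le F(\eta)+\ip p{Ug-p}+\tfrac12|Ug-p|^2
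=F(\eta)-\tfrac12|p|^2+\tfrac12|g|^2 .
\]
Consequently,
\begin{equation}\label{eq:touch}
\tfrac12|p|^2\le F(\eta)+G(\omega)\le c(\eta,\omega)\le\tfrac12|p|^2 .
\end{equation}
Integration shows that the law of $(\eta,\omega)$ is optimal, with finite cost,
and that every optimal measure is carried by
$\{(\zeta,\xi):F(\zeta)+G(\xi)=c(\zeta,\xi)\}$. For a pair in this set,
Lemma~\ref{lem:lsc} gives $\zeta=\xi\oplus g$, where $g$ realizes the infimum
$G(\xi)$. If $L<1$, the function to be minimized is strictly convex, so $\xi$
determines $\zeta$. An optimal measure is then determined by its second
marginal.
\end{proof}

For $\alpha\in\{1,\dots,k\}$, we write a point of $X$ as
$x=(x^\alpha,\hat x)$, where $\hat x\in\R^{k-1}$ collects the other coordinates.
A function $g$ on $\R^{k-1}\times\Gamma_X$ is called semi-concave if, for some
$L$ and every $\zeta$, the function
$(z,h)\mapsto g(z,\zeta\oplus h)-\frac L2(|z|^2+|h|^2)$ is concave on
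$\R^{k-1}\times\HH_\zeta$.

\begin{defn}
A d.c.\ hypersurface of $\Gamma_X$ is a set of the form
\begin{equation}\label{eq:dc}
\bigl\{\zeta+\varepsilon_x:\ \zeta\in\Gamma_X,\ x\in X,\
x^\alpha=g_1(\hat x,\zeta)-g_2(\hat x,\zeta)\bigr\},
\end{equation}
where $\alpha\in\{1,\dots,k\}$ and $g_1,g_2$ are bounded, measurable and
semi-concave.
\end{defn}
Such a set is measurable, as one sees by letting $x$ run through the atoms
$x_i(\eta)$. The first half of the next proof adapts Zaj\'\i\v cek's argument
for convex functions \cite{Zaj79}.

\begin{theorem}\label{thm:dc}
For $F\in\SC$, the set where $F$ is not differentiable is covered by countably
many d.c.\ hypersurfaces. Conversely, each d.c.\ hypersurface is covered by the
sets of non-differentiability of countably many elements of $\SC$.
\end{theorem}
\begin{proof}
Let $F\in\SC_L$. For each $\alpha$ and each $a\in\Q$, put
\[
g_a(z,\zeta)=\sup_{s\in\R}\Bigl(F(\zeta+\varepsilon_{(s,z)})
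-\tfrac L2(s-a)^2\Bigr).
\]
This function is bounded, and measurable since rational $s$ suffice. It is
semi-concave, because
\[
(s,z,h)\mapsto F\bigl((\zeta\oplus h)+\varepsilon_{(s,z)}\bigr)
-\tfrac L2\bigl((s-a)^2+|z|^2+|h|^2\bigr)
\]
is concave, and a partial supremum of a jointly concave function is concave.

If $F$ is not differentiable at $\eta$, one of its partial derivatives does not
exist. Thus, for some $\alpha$, we can write $\eta=\zeta+\varepsilon_{(s_0,z)}$
in such a way that the concave function
$s\mapsto F(\zeta+\varepsilon_{(s,z)})-Ls^2/2$ has a corner at $s_0$. The
supremum $g_a(z,\zeta)$ is then attained at $s_0$ for all $a$ in an interval of
positive length. For two rationals $a>b$ in this interval, subtraction gives
\[
s_0=\frac{a+b}2+\frac{g_a(z,\zeta)-g_b(z,\zeta)}{L(a-b)} .
\]
So $\eta$ lies in a d.c.\ hypersurface which depends only on $F,\alpha,a,b$.

Conversely, consider the set \eqref{eq:dc}, and let $L$ be a constant of
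semi-concavity of both $g_1$ and $g_2$. Put
$g(x,\zeta)=\min\bigl(g_1(\hat x,\zeta),\,x^\alpha+g_2(\hat x,\zeta)\bigr)$. For
$q\in\Q^k$ and integers $m,M\ge1$, let
\[
F_{q,m,M}(\eta)=M\wedge\inf_{i\in I(\eta)}
\Bigl(m|x_i-q|^2+g(x_i,\eta-\varepsilon_{x_i})\Bigr).
\]
This function is bounded and measurable. It belongs to $\SC_{L+2m}$, since an
infimum of concave functions is concave. Let $\eta=\zeta+\varepsilon_x$ be as in
\eqref{eq:dc}. Choose $q$ strictly closer to $x$ than to any atom $y\ne x$ of
$\eta$. By local finiteness, there is $\delta>0$ such that
$|y-q|^2-|x-q|^2\ge\delta(1+|y|)$ for all these $y$. Hence, if $m$ and then $M$
are large enough, $F_{q,m,M}(\eta)=m|x-q|^2+g(x,\zeta)$. The two terms of the
minimum $g(x,\zeta)$ are equal. With $e_\alpha$ the $\alpha$-th basis vector, we
get for all $s\in\R$
\[
F_{q,m,M}(\zeta+\varepsilon_{x+se_\alpha})\le F_{q,m,M}(\eta)
+2m(x^\alpha-q^\alpha)s+ms^2+\min(0,s).
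\]
The left-hand side therefore has no derivative at $s=0$.
\end{proof}

\section{Approximate potentials}\label{sec:approx}
The following lemma replaces the differentiation of an optimal potential. The
functions $F_n$ are not assumed to converge, nor to be uniformly bounded.

\begin{lemma}\label{lem:key}
Assume that every element of $\SC$ is $\mu$-a.s.\ differentiable. Let $(F_n)$ be
a sequence of measurable real functions on $\Gamma_X$. On a standard Borel
probability space $(\Omega,\P)$, let $\eta$ have law $\mu$, let $p^1,p^2$ be
random elements of $\HH_\eta$, and let $C,e_1,e_2,\dots$ be finite nonnegative
random variables with $e_n\to0$ a.s. Suppose that almost surely, for all $n$,
for $\ell=1,2$ and for all $h\in\HH_\eta$ with $|h|\le1$,
\begin{equation}\label{eq:asymp}
F_n(\eta\oplus h)\le F_n(\eta)+\ip{p^\ell}h+C|h|^2+e_n .
\end{equation}
Then $p^1=p^2$ a.s.
\end{lemma}
\begin{proof}
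Suppose not. We indicate the dependence on $w\in\Omega$ by a subscript. By
Egorov's theorem, after deleting finitely many $n$, we can find a Borel set
$E\subset\Omega$ of positive probability, an integer $m\ge1$ and numbers
$\epsilon_n\le1/8$ tending to $0$ such that, on $E$, \eqref{eq:asymp} holds and
\[
p^1\ne p^2,\qquad|p^1|,\,|p^2|,\,C\le m,\qquad e_n\le\epsilon_n .
\]
We may also assume that $\eta$, $p^\ell$ and all the $F_n(\eta)$ are Borel on
$E$.

\emph{Step 1: reduction modulo $1/2$.} For $j\in\{0,1\}$, put
\[
f_n=F_n-\tfrac12\lfloor2F_n\rfloor\in[0,\tfrac12),\qquad
E_n^j=\{w\in E:\ \lfloor2F_n(\eta_w)\rfloor\equiv j \bmod 2\}.
\]
Let $\delta=1/(8m)$ and $M=40m^2$. We claim that if $w,w'\in E_n^j$ and
$\eta_{w'}=\eta_w\oplus h$ with $h\in\HH_{\eta_w}$, then
\begin{equation}\label{eq:frac}
f_n(\eta_{w'})\le f_n(\eta_w)+\ip{p^\ell_w}h+M|h|^2+\epsilon_n,\qquad\ell=1,2.
\end{equation}
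If $|h|\ge\delta$, this holds because $M|h|^2-m|h|\ge1/2$. If $|h|<\delta$, we
apply \eqref{eq:asymp} at $w$ and, using (R1), at $w'$. This gives
\[
|F_n(\eta_{w'})-F_n(\eta_w)|\le m\delta+m\delta^2+\tfrac18<\tfrac12 .
\]
The integers $\lfloor2F_n(\eta_w)\rfloor$ and $\lfloor2F_n(\eta_{w'})\rfloor$
thus differ by at most one. They have the same parity, so they are equal, and
\eqref{eq:frac} follows from \eqref{eq:asymp}.

\emph{Step 2: extension to $\Gamma_X$.} Define
\[
H_n^j(\zeta)=1\wedge\inf\bigl\{f_n(\eta_w)+\ip{p_w^\ell}h+M|h|^2\bigr\},
\]
where the infimum runs over $w\in E_n^j$, $\ell\in\{1,2\}$ and
$h\in\HH_{\eta_w}$ such that $\eta_w\oplus h=\zeta$. This function takes its
values in $[-1,1]$. It is measurable, being an infimum of a Borel function over
the sections of a Borel set. By (R2), it belongs to $\SC_{2M}$. For
$w\in E_n^j$, \eqref{eq:frac} gives $H_n^j(\eta_w)\ge f_n(\eta_w)-\epsilon_n$.
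Hence, for $\ell=1,2$ and all $h\in\HH_{\eta_w}$,
\begin{equation}\label{eq:Hnj}
H_n^j(\eta_w\oplus h)\le H_n^j(\eta_w)+\ip{p_w^\ell}h+M|h|^2+\epsilon_n .
\end{equation}

\emph{Step 3: the limit.} Let $H_n=H_n^0+H_n^1$ and $H=\liminf_nH_n$, so that
$H\in\SC_{4M}$. Fix $w\in E$. For each $n$, let $j$ be such that $w\in E_n^j$
and choose $q_n\in\partial H_n^{1-j}(\eta_w)$. By \eqref{eq:bound},
$|q_n|^2\le8M$. By \eqref{eq:Hnj},
\[
H_n(\eta_w\oplus h)\le H_n(\eta_w)+\ip{p_w^\ell+q_n}h+2M|h|^2+\epsilon_n .
\]
Take a subsequence, depending on $w$, along which $H_n(\eta_w)\to H(\eta_w)$ and
$q_n$ converges weakly to some $q$. The lower limit of the left-hand side along
this subsequence is at least $H(\eta_w\oplus h)$. Therefore
\[
H(\eta_w\oplus h)\le H(\eta_w)+\ip{p_w^\ell+q}h+2M|h|^2
\]
for all $h$, and $p^1_w+q$, $p^2_w+q$ are distinct elements of
$\partial H(\eta_w)$. So $H$ fails to be differentiable on a set of
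$\mu$-measure at least $\P(E)>0$, a contradiction.
\end{proof}

To describe the optimal map, we also need approximate potentials whose gradients
are under control. We obtain them from the sup-convolution of Lasry and Lions
\cite{LL86}.

\begin{lemma}\label{lem:LL}
Let $u\in\SC_1$ and $0<t<1$. The function
\[
u^t(\eta)=(1-t)\sup_{z\in\HH_\eta}\Bigl(u(\eta\oplus z)-\frac{|z|^2}{2t}\Bigr)
\]
belongs to $\SC_1$ and is differentiable everywhere. Suppose that
$p\in\HH_\eta$ and $e\ge0$ satisfy
\begin{equation}\label{eq:eps}
u(\eta\oplus h)\le u(\eta)+\ip ph+\tfrac12|h|^2+e\quad\text{for all }h\in\HH_\eta.
\end{equation}
Then $u^t$ satisfies the same inequality with $e+t|p|^2/2$ in place of $e$, and
\[
|\grad u^t(\eta)-p|^2\le|p|^2+2e/t .
\]
\end{lemma}
\begin{proof}
The function $u^t$ is bounded, and measurable since countably many $z$ suffice.
By (R1) and an expansion of the squares,
\begin{multline}\label{eq:LL}
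u^t(\eta\oplus h)-\tfrac12|h|^2\\
=\sup_{z\in\HH_\eta}\Bigl((1-t)\bigl(u(\eta\oplus z)-\tfrac12|z|^2\bigr)
-\frac{|h-(1-t)z|^2}{2t}\Bigr).
\end{multline}
The expression under the supremum is concave in $(h,z)$, so $u^t\in\SC_1$. For
$h=0$, it is continuous and concave in $z$ and tends to $-\infty$ at infinity.
It thus has a maximizer $z_0$. Put $q=(1-t)z_0/t$. Choosing $z=z_0$ in
\eqref{eq:LL} gives
\[
u^t(\eta\oplus h)-\tfrac12|h|^2\ge u^t(\eta)+\ip qh-\frac{|h|^2}{2t},
\]
which forces $\partial u^t(\eta)=\{q\}$.

Now assume \eqref{eq:eps}. The right-hand side of \eqref{eq:LL} is then at most
\[
(1-t)(u(\eta)+e)+\ip ph+\tfrac t2|p|^2 ,
\]
and $(1-t)u(\eta)\le u^t(\eta)$. This proves the first claim. Comparing $z_0$
with $z=0$ in \eqref{eq:LL} at $h=0$, we obtain
$0\le t\ip pq+e-t|q|^2/2$, which is the second one.
\end{proof}

\section{Locally finite point processes}\label{sec:main}
We can now characterize the admissible source measures.

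\begin{theorem}\label{thm:main}
For a probability measure $\mu$ on $\Gamma_X$, the following assertions are
equivalent.
\begin{enumerate}[(a)]
\item $\mu$ vanishes on every d.c.\ hypersurface.
\item Every element of $\SC$ is $\mu$-a.s.\ differentiable.
\item For every $\kappa$ satisfying Hypothesis~\ref{hyp} and every probability
measure $\nu$ with $\T_{c_\kappa}(\mu,\nu)<\infty$, the problem
MKP$(\mu,\nu,c_\kappa)$ has exactly one optimal measure, and this measure is
$(\Id\otimes T)^*\mu$ for a Borel map $T$.
\item For every probability measure $\nu$ with $\T_c(\mu,\nu)<\infty$, at least
one optimal measure of MKP$(\mu,\nu,c)$ is induced by a map.
\end{enumerate}
When they hold, the map in (c) is $T(\eta)=\eta\oplus v(\eta)$ for a
$\mu$-a.s.\ unique measurable $v$ such that
$\sum_i\kappa(v_i(\eta))=c_\kappa(\eta,T(\eta))$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:dc} gives the equivalence of (a) and (b), and (c) obviously
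implies (d).

\emph{(b) implies (c).} Let $\mathcal O$ be the convex set of the laws of pairs
$(\eta,v)$ such that $\eta$ has law $\mu$, $\eta\oplus v$ has law $\nu$, and
$\E\sum_i\kappa(v_i)=\T_{c_\kappa}(\mu,\nu)$. By Lemma~\ref{lem:lsc} and
measurable selection, each optimal measure is the image of an element of
$\mathcal O$ under $(\eta,v)\mapsto(\eta,\eta\oplus v)$. In particular,
$\mathcal O$ is not empty. Fix $\lambda\in\mathcal O$. By
Theorem~\ref{thm:dual}, there are bounded continuous $F_n,G_n$ with
$F_n(\zeta)+G_n(\omega)\le c_\kappa(\zeta,\omega)$ for all $\zeta,\omega$, such
that
\begin{equation}\label{eq:gap}
e_n(\eta,v):=\sum_i\kappa(v_i)-F_n(\eta)-G_n(\eta\oplus v)\ge0,\qquad
\int e_n\dd\lambda\le2^{-n}.
\end{equation}
Thus $e_n\to0$ $\lambda$-a.s.

Consider a pair $(\eta,v)$ with $\sum_i\kappa(v_i)<\infty$. Let $C(v)$ be the
maximum of $1+|\nabla\kappa|+\|\nabla^2\kappa\|$ on the centered closed ball of
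radius $1+\sup_i|v_i|$. Taylor's formula gives
\[
0\le\kappa\Bigl(v_i-\frac{\nabla\kappa(v_i)}{C(v)}\Bigr)
\le\kappa(v_i)-\frac{|\nabla\kappa(v_i)|^2}{2C(v)} .
\]
Hence $p(v)=(-\nabla\kappa(v_i))_i$ belongs to $\HH_\eta$. For $|h|\le1$, it
also gives
\begin{align*}
F_n(\eta\oplus h)&\le\sum_i\kappa(v_i-h_i)-G_n(\eta\oplus v)\\
&\le F_n(\eta)+\ip{p(v)}h+C(v)|h|^2+e_n(\eta,v).
\end{align*}
Let $(\eta,v^1)$ and $(\eta,v^2)$ have law $\lambda$, with $v^1$ and $v^2$
independent given $\eta$. We apply Lemma~\ref{lem:key} with $p^\ell=p(v^\ell)$,
the constant $C(v^1)+C(v^2)$ and the errors $e_n(\eta,v^1)+e_n(\eta,v^2)$. It
yields $p(v^1)=p(v^2)$ a.s. As $\nabla\kappa$ is one-to-one, $v^1=v^2$ a.s. The
conditional law of $v$ given $\eta$ is therefore a Dirac mass.

We conclude by the averaging argument used in \cite{FU04,Dec08}. The mean of two
elements of $\mathcal O$ is in $\mathcal O$, so its conditional laws are Dirac
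masses too, and the two elements coincide. This proves (c) and the last
assertion of the theorem.

\emph{(d) implies (b).} As in \cite{Gig11}, we split mass along the
super-gradients of a function with corners. Suppose that some $F\in\SC$ is not
differentiable on a Borel set $A$ with $\mu(A)>0$. After multiplication by a
positive constant, $F\in\SC_{1/2}$. Inequality \eqref{eq:super} need only be
checked for finitely supported rational $h$. Hence the graph of $\partial F$ is
Borel above a Borel set of full measure. We can thus select measurable
$p^0(\eta),p^1(\eta)\in\partial F(\eta)$ which are distinct for almost every
$\eta\in A$. Let $\eta$ have law $\mu$, let $\tau$ be independent of $\eta$ and
uniform on $[0,1]$, and put
\[
p=(1-\tau)p^0(\eta)+\tau p^1(\eta),\qquad\omega=\eta\oplus(-p).
\]
Let $\nu$ be the law of $\omega$. By Lemma~\ref{lem:opt}, $\T_c(\mu,\nu)$ is
finite and the law of $(\eta,\omega)$ is the only optimal measure. For almost
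every $\eta\in A$, $c(\eta,\omega)=|p|^2/2$ is a polynomial of degree two in
$\tau$. So $\omega$ is not a function of $\eta$, and (d) fails.
\end{proof}

Borrowing the term from \cite{Gig11}, we call $\mu$ \emph{transport-regular}
when these assertions hold. By (a), the property is preserved by mixtures and
passes to every $\mu'\ll\mu$.

\begin{rem}\label{rem:simple}
The theorem remains true if only simple processes are considered, as in
\cite{Dec08}. Indeed, the measure $\nu$ just constructed is simple when $\mu$
is. To see this, apply \eqref{eq:super}, with $L=1/2$, to the vector $h$ which
exchanges $x_i$ and $x_j$. The result is
$\ip{(x_i-p_i)-(x_j-p_j)}{x_i-x_j}\ge|x_i-x_j|^2/2$.
\end{rem}

We turn to the form of the map for the quadratic cost. Let $L^2(\mu;\HH)$ be the
Hilbert space of measurable fields $p(\eta)\in\HH_\eta$ with
$\|p\|^2=\int|p|^2\dd\mu<\infty$. For such a field, put
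$T_p(\eta)=\eta\oplus(-p(\eta))$. If $\mu$ is transport-regular, let $\K(\mu)$
be the closure in this space of the convex set $\{\grad F:F\in\SC_1\}$. Recall
that $\SC_1$ is the set of bounded measurable $c$-concave functions.

\begin{theorem}\label{thm:brenier}
Let $\mu$ be transport-regular. Then $p\mapsto T_p^*\mu$ is a bijection from
$\K(\mu)$ onto the set of probability measures $\nu$ such that
$\T_c(\mu,\nu)<\infty$. For $p\in\K(\mu)$, the optimal map from $\mu$ to
$T_p^*\mu$ is $T_p$, and
\begin{equation}\label{eq:norm}
\T_c(\mu,T_p^*\mu)=\tfrac12\|p\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:opt}, \eqref{eq:norm} holds for $p=\grad F$ with $F\in\SC_1$.
Since $\T_c(T_p^*\mu,T_q^*\mu)\le\|p-q\|^2/2$, the triangle inequality extends
it to $\K(\mu)$. So for $p\in\K(\mu)$, the law of $(\eta,-p(\eta))$ is the
unique element of the set $\mathcal O$ associated with $T_p^*\mu$. This proves
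that $T_p$ is optimal and that $p\mapsto T_p^*\mu$ is one-to-one.

Now let $\T_c(\mu,\nu)$ be finite. Let $v$ be given by Theorem~\ref{thm:main}
and put $p=-v\in L^2(\mu;\HH)$. We must show that $p\in\K(\mu)$. Take $F_n,G_n$
as in \eqref{eq:gap}, write $e_n(\eta)$ for $e_n(\eta,v(\eta))$, and set
\[
u_n(\zeta)=(\sup F_n)\wedge\inf_\omega\bigl(c(\zeta,\omega)-G_n(\omega)\bigr).
\]
Then $u_n\ge F_n$, and $u_n\in\SC_1$ by (R2). For almost every $\eta$ and all
$h\in\HH_\eta$,
\[
u_n(\eta\oplus h)\le\tfrac12|p+h|^2-G_n(T_p(\eta))
\le u_n(\eta)+\ip ph+\tfrac12|h|^2+e_n(\eta).
\]
Let $V_n=(u_n)^{t}$ with $t=2^{-n}$. By Lemma~\ref{lem:LL}, $V_n\in\SC_1$ and
$\|\grad V_n-p\|^2\le\|p\|^2+2$. Moreover, $V_n$ satisfies \eqref{eq:eps} with
the error $e'_n=e_n+2^{-n-1}|p|^2$, which tends to $0$ a.s.

A subsequence of $(\grad V_n)$ converges weakly to some $q$. By Mazur's lemma,
there are finite convex combinations $W_n$ of the $V_m$, $m\ge n$, such that
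$\|\grad W_n-q\|\le2^{-n}$. Hence $q\in\K(\mu)$ and $\grad W_n\to q$ a.s. For
almost every $\eta$ and all $|h|\le1$, we have both
\begin{align*}
W_n(\eta\oplus h)&\le W_n(\eta)+\ip ph+\tfrac12|h|^2+\sup_{m\ge n}e'_m,\\
W_n(\eta\oplus h)&\le W_n(\eta)+\ip qh+\tfrac12|h|^2+|\grad W_n-q| .
\end{align*}
Lemma~\ref{lem:key}, applied to $(W_n)$, gives $p=q$.
\end{proof}

\subsection{Example: Poisson processes}
Let $\mu_\sigma$ be the law of the Poisson process whose intensity is the Radon
measure $\sigma$.

\begin{corollary}\label{cor:poisson}
The measure $\mu_\sigma$ is transport-regular if and only if $\sigma$ vanishes
on all the graphs $\{x^\alpha=g_1(\hat x)-g_2(\hat x)\}$, where $g_1,g_2$ are
bounded and semi-concave on $\R^{k-1}$.
\end{corollary}
\begin{proof}
By the Mecke formula, the measure of the set \eqref{eq:dc} is at most
\[
\int\sigma\{x:\ x^\alpha=g_1(\hat x,\zeta)-g_2(\hat x,\zeta)\}
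\dd\mu_\sigma(\zeta),
\]
which proves sufficiency. Conversely, the configurations with an atom on a given
graph form a d.c.\ hypersurface. It has positive probability if $\sigma$ charges
the graph.
\end{proof}

Let now $\mu$ be the Poisson law with Lebesgue intensity. Fix a smooth compactly
supported $\chi:X\to[0,1]$ equal to $1$ on the unit ball, and put
\[
\phi(x)=a(1+|x|^2)^{-k/4},\qquad\phi_R(x)=\chi(x/R)\phi(x)\quad(R\ge1).
\]
We choose $a\in(0,1]$ so small that the Hessians of all these functions have
norm at most $1/2$. Note that $\nabla\phi$ is square integrable, whereas $\phi$
is not. Let $\sigma$ be the image of the Lebesgue measure under the
diffeomorphism $\Id-\nabla\phi$. Its density is smooth, bounded, and bounded
away from zero.

\begin{theorem}\label{thm:nopot}
The cost $\T_c(\mu,\mu_\sigma)$ is finite, and the optimal map is $T_p$ with
$p(\eta)=(\nabla\phi(x_i))_i$. There is no measurable real function $F$, defined
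on a set $A$ of full $\mu$-measure, such that
\begin{equation}\label{eq:nopot}
F(\eta\oplus h)\le F(\eta)+\ip{p(\eta)}h+\tfrac12|h|^2
\end{equation}
whenever $h$ is finitely supported and both $\eta$ and $\eta\oplus h$ belong to
$A$.
\end{theorem}
Inequality \eqref{eq:nopot} would hold if $p$ were the gradient of an a.s.\
finite measurable $c$-concave function $F$. It would also hold if we had
$F(\zeta)-F(\eta)\le c(\zeta,T_p(\eta))-c(\eta,T_p(\eta))$ for all $\eta,\zeta$
in a set of full measure. So there is no potential in either sense.
\begin{proof}
The function $M\wedge\int\phi_R\dd\eta$ belongs to $\SC_1$. Almost surely, its
gradient is $(\nabla\phi_R(x_i))_i$ if $\int\phi_R\dd\eta<M$, and $0$ otherwise.
Letting $M\to\infty$, we see that this field belongs to $\K(\mu)$. Its squared
distance to $p$ is $\int|\nabla\phi_R-\nabla\phi|^2\dd x=O(R^{-2})$. Hence
$p\in\K(\mu)$. As $T_p^*\mu=\mu_\sigma$, the first assertion follows from
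Corollary~\ref{cor:poisson} and Theorem~\ref{thm:brenier}.

Suppose that $F$ exists, and let $B$ be the centered ball of radius $r$. For
every $n$ and almost every outer configuration $\zeta$, the function
\[
f(x_1,\dots,x_n)=F\Bigl(\zeta+\sum_{i=1}^n\varepsilon_{x_i}\Bigr)
-\sum_{i=1}^n\phi(x_i)
\]
is defined on a subset $D$ of $B^n$ of full Lebesgue measure. By
\eqref{eq:nopot} and Taylor's formula, $f(y)-f(x)\le|y-x|^2$ on $D$. Since $D$
is dense in the convex set $B^n$, we can join $x$ to $y$ within $D$ by $m$ steps
of length at most $2|y-x|/m$. Thus $f(y)-f(x)\le4|y-x|^2/m$ for all $m$, and $f$
is constant.

Consequently, given $\zeta$ and $\eta(B)=n$, the variable $F$ is a constant plus
a sum of $n$ independent identically distributed variables with values in
$[0,1]$. Their variance $s_r^2$ satisfies
\[
|B|\,s_r^2=\int_B\phi^2\dd x-\frac1{|B|}\Bigl(\int_B\phi\dd x\Bigr)^2
\xrightarrow[r\to\infty]{}\infty,
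\]
because the first integral is of order $\log r$ and
$\int_B\phi\dd x=O(r^{k/2})$. Their third absolute central moment is at most
$s_r^2$. The Berry--Esseen inequality therefore gives, for every $M>0$ and an
absolute constant $C$,
\[
\mu(|F|\le M)\le\int1\wedge\frac{C(M+1)}{s_r\sqrt{\eta(B)}}\dd\mu(\eta).
\]
As $\eta(B)/|B|\to1$ in probability, the right-hand side tends to $0$ when
$r\to\infty$. This contradicts the finiteness of $F$.
\end{proof}

\subsection{Example: quasi-invariant and rigid processes}
Our first criterion uses the Fubini argument familiar from Rademacher theorems
in infinite dimension (compare \cite{RS99}).

\begin{lemma}\label{lem:flow}
Let $N$ be a point process on a standard Borel probability space $(\Omega,\P)$.
Let $(\theta^j_t)_{t\in\R}$ be countably many Borel flows on $\Omega$ under
which $\P$ is quasi-invariant. Assume that
$N(\theta_t^jw)=N(w)\oplus h_w^j(t)$, where $h_w^j$ is a $\mathcal C^1$ curve in
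$\HH_{N(w)}$ vanishing at $0$. If the vectors $(h_w^j)'(0)$ form a.s.\ a total
family, the law of $N$ is transport-regular.
\end{lemma}
\begin{proof}
Let $F\in\SC$, and let $A_j$ be the set of $w$ for which the locally Lipschitz
function $t\mapsto F(N(\theta^j_tw))$ has no derivative at $0$. For each $w$, we
have $\theta_t^jw\notin A_j$ for almost every $t$. By Fubini's theorem and
quasi-invariance, $\P(A_j)=0$. Since $h\mapsto F(N(w)\oplus h)$ is Lipschitz, it
has a derivative at $0$ in the direction $(h_w^j)'(0)$ when $w\notin A_j$. So
$F$ is a.s.\ differentiable.
\end{proof}

The second criterion concerns conditional laws. Let $B_m$ be the centered open
ball of radius $m$. Denote by $\rho_m$ the law on $X^n$ of the atoms in $B_m$,
listed in uniform random order, given their number $n$ and the configuration
outside $B_m$.

\begin{corollary}\label{cor:crit}
The measure $\mu$ is transport-regular in each of the following cases.
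\begin{enumerate}[(i)]
\item It is simple and quasi-invariant under the flows of smooth compactly
supported vector fields.
\item For every integer $m\ge1$, $\rho_m$ is a.s.\ absolutely continuous.
\item Configurations are a.s.\ infinite and, for every integer $m\ge1$, $\rho_m$
is a.s.\ absolutely continuous with respect to the Lebesgue measure of an affine
subspace $\{x_1+\dots+x_n=s\}$, where $s$ may depend on the conditioning.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (i), apply Lemma~\ref{lem:flow} to the flows of the fields
$\psi e_\alpha$, with one bump function $\psi$ for each rational ball. At a
simple configuration, the velocities include a nonzero multiple of each
coordinate direction.

In the other cases, let $F\in\SC$ and apply Rademacher's theorem to the
Lipschitz function $(x_1,\dots,x_n)\mapsto F(\zeta+\sum_i\varepsilon_{x_i})$, on
$X^n$ or on the affine subspace. In case (ii), all partial derivatives exist
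a.s. In case (iii), $F$ has a.s.\ a derivative in each direction which moves one
atom by $e_\alpha$ and another by $-e_\alpha$. A vector orthogonal to all these
directions is a constant sequence. Being infinite and square summable, it
vanishes. So these directions form a total family.
\end{proof}

With cases (i) and (ii), Theorem~\ref{thm:main} contains the existence and
uniqueness of the optimal map in \cite[Theorems 4.3 and 5.2]{Dec08}.

Consider next the zeros of the Gaussian entire function
$\sum_n\xi_nz^n/\sqrt{n!}$, where the $\xi_n$ are independent standard complex
Gaussian variables. Ghosh and Peres \cite[Theorems 1.3 and 1.4]{GP17} proved
that the zeros outside a disk determine the number and the sum of the zeros
inside. They also proved that the conditional law of the inner zeros is
equivalent to the Lebesgue measure on the set of tuples of points of the disk
with this length and this sum. So (iii) holds, and \emph{the Gaussian zeros have
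a unique optimal map to every point process at finite distance}. Condition (ii)
fails for this process. So does (i), since a flow supported in the disk can
change the sum of the inner atoms while fixing the outer ones.

In fact, no local freedom is needed at all.

\begin{corollary}\label{cor:rigid}
There is a transport-regular simple point process on $\R$ which is a.s.\
determined by its restriction to the complement of any given bounded interval.
\end{corollary}
\begin{proof}
Let $(Z_n)_{n\in\Z}$ be the centered stationary Gaussian sequence with
covariance $R(n)=\int_{-\pi}^\pi e^{\mathrm in\theta}f(\theta)\dd\theta$, where
$f(\theta)=e^{-1/|\theta|}$. Put $\psi=\pi^{-1}\arctan$ and
$N=\sum_n\varepsilon_{n+\psi(Z_n)}$. The only atom in $(n-1/2,n+1/2)$ determines
$Z_n$. Since $\int\log f=-\infty$, the Szeg\H o--Kolmogorov theorem shows that
$(Z_n)_{n\le n_0}$ determines the whole sequence, for any $n_0$. This gives the
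rigidity.

By the Cameron--Martin theorem, the law of $Z$ is quasi-invariant under the
flows $Z\mapsto Z+tR(\cdot-j)$, $j\in\Z$. As $R\in\ell^2$ and $\psi',\psi''$ are
bounded, these flows move the atoms along $\mathcal C^1$ curves of $\ell^2$,
with velocities $(\psi'(Z_n)R(n-j))_n$. Let $b\in\ell^2$ be orthogonal to all
these velocities. Then the Fourier transform of $(b_n\psi'(Z_n))_n$, multiplied
by $f$, vanishes almost everywhere. Since $f>0$ almost everywhere and $\psi'>0$,
we get $b=0$. Lemma~\ref{lem:flow} applies.
\end{proof}

\begin{rem}
On the other hand, it is not enough that the restrictions of the process to
bounded sets have Janossy densities. Take $k=1$,
$S(\zeta)=\int e^{-x^2}\dd\zeta$ and $g=1-e^{-S}$. We have
$S(\zeta\oplus h)+S(\zeta\oplus(-h))\le2S(\zeta)+2|h|^2$. The same inequality
holds for $g$, because $s\mapsto1-e^{-s}$ is concave, increasing and
$1$-Lipschitz on $\R^+$. As $g$ is bounded, $g\in\SC_2$. Let $\zeta$ be a
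Poisson process with Lebesgue intensity. The process
$\zeta+\varepsilon_{g(\zeta)}$ lives on a d.c.\ hypersurface, so it is not
transport-regular. Yet $g(\zeta)$ has a density given the restriction of $\zeta$
to any bounded set, so all the local Janossy measures of this process are
absolutely continuous.
\end{rem}

\end{document}
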